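# Conditionally tight approximation bounds for matching interdiction by vertex removals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the vertex interdiction problem, vertices of an edge-weighted graph are removed within a budget so as to lower the weight of a maximum matching. Zenklusen gave a 2-approximation for the achievable decrease when removal costs are equal. We show that this factor is optimal even on bipartite graphs with weights 1 and 2, unless the densest $k$-subgraph problem has a constant-factor approximation. Under the same assumption, we determine the approximation threshold on bipartite graphs for every finite set of allowed weights and every finite set of allowed costs. It depends on the arithmetic of the weights, and one greedy rule attains it in all cases, up to an arbitrarily small error. On general graphs with cost ratio $C$, the threshold is $\max\{2,C\}$ for equal weights and $1+C$ for unrestricted weights. For the weight of the remaining matching in a bipartite graph, the threshold is the product of the weight ratio and the cost ratio, assuming that small-set expansion is hard.

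*Keywords:* Maximum matching, Interdiction, Hardness of approximation, Greedy algorithm

## 1. Introduction

We study how accurately one can compute the damage that vertex failures can do to a maximum weight matching. An instance consists of a graph $G=(V,E)$, weights $w:E\to\mathbb N$, costs $c:V\to\mathbb N$ and a budget $B$. Let $\nu(G)$ be the largest weight of a matching in $G$, and put $g(R)=\nu(G)-\nu(G-R)$ for $R\subseteq V$. We consider the two quantities

$$\max\{g(R)\mid c(R)\le B\}\qquad\text{and}\qquad \min\{\nu(G-R)\mid c(R)\le B\},$$

which we call the *decrease* and the *remaining weight*. They have the same optimal sets but behave differently under approximation. A number $\alpha$ is the *threshold* of a problem if, for every $\varepsilon>0$, the factor $\alpha+\varepsilon$ can be achieved in polynomial time and the factor $\alpha-\varepsilon$ cannot.

Zenklusen [14] introduced this problem together with its analogue for edge removals. Besides hardness results for both, he obtained a 2-approximation for the decrease under unit costs. For edge removals, a constant factor was later obtained for arbitrary weights [4], and a pseudo-polynomial approximation scheme for planar graphs [11]. Interdiction algorithms that may exceed the budget are developed in [3]. Related questions on vertex covers in bipartite graphs are treated in [1,5].

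The work closest to our lower bounds is that of Joret and Vetta [6] on reducing the rank of a transversal matroid, and that of Chestnut and Zenklusen [2] on flow interdiction. Both derive hardness from the densest $k$-subgraph problem. To our knowledge, the factor 2 of [14] has been neither improved nor shown to be optimal.

Our goal is to find the threshold as a function of the numbers that may occur in an instance. Fix finite nonempty sets $\Omega,K$ of positive integers. An *$(\Omega,K)$-instance* has its weights in $\Omega$ and its costs in $K$. Put

$$\rho=\frac{\max\Omega}{\min\Omega},\qquad C=\frac{\max K}{\min K}.$$

We always divide the costs and the budget by $\min K$, so that costs lie in $[1,C]$.

An *$\Omega$-walk* is a sequence $p=(p_0,\dots,p_\ell)$ of non-negative numbers, with $\ell\ge1$, such that $p_{i-1}+p_i\in\Omega$ for $1\le i\le\ell$. Define

$$\operatorname{val}(p)=\frac{p_{\ell-1}+p_\ell}{\max\{p_\ell,\ \frac1C\max_i p_i\}},\qquad \theta(\Omega,C)=\max\{\operatorname{val}(p)\mid p\text{ is an $\Omega$-walk with }p_0=0\}.$$

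The entries of a walk starting at 0 are integers between 0 and $\max\Omega$, so the maximum is taken over finitely many values.

We prove that the thresholds are as follows. The lower bounds in the first row assume that densest $k$-subgraph has no constant-factor approximation. The bound $\rho C$ assumes that small-set expansion is hard. Both assumptions are stated in Section 2.

| | Bipartite graphs | General graphs |
|---|---|---|
| Decrease | $\theta(\Omega,C)$ | $2$ for equal costs; $\max\{2,C\}$ for equal weights; $1+C$ for unrestricted weights |
| Remaining weight | $\rho C$ | no finite factor unless $P=NP$ |

The last entry is not new, since testing whether the remaining weight is zero is the vertex cover problem.

The function $\theta$ is not determined by the spread of the weights. For unit costs it takes the following values.

| $\Omega$ | $\theta(\Omega,1)$ | An optimal walk |
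|---|---|---|
| $\{1,2\}$ | $2$ | $0,1,1$ |
| $\{a,b\}$ with $a<b$ | $b/\max\{a,b-a\}$ | $0,a,b-a$ |
| $\{1,3,\dots,2r-1\}$ | $2-1/r$ | $0,1,\dots,r$ |
| $\{3,5,8\}$ | $2$ | $0,3,2,1,4,4$ |

To see that these walks are optimal, note first that $\theta(\Omega,1)\le2$. In the second row, $p_1\ge a$, the first use of the weight $b$ produces an entry of at least $b-a$, and a walk that never uses $b$ has value 1. In the third row, two integers with sum $2j-1$ include one that is at least $j$.

Section 2 contains the lower bounds for the decrease, and Section 3 the corresponding algorithms. The remaining weight is treated in Section 4.

## 2. Approximation hardness

We use the following two assumptions. In both, $k\ge 2$ is at most the number of vertices of $\Gamma$.

**(DkS)** For every $\eta>0$, no polynomial algorithm, given a graph $\Gamma$ and positive integers $k,m$, distinguishes the case that some $k$ vertices span at least $m$ edges from the case that any $k$ vertices span at most $\eta m$ edges.

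**(SSE)** For every $\eta>0$, no polynomial algorithm, given a $d$-regular graph $\Gamma$ and an integer $k$, distinguishes the case that some $k$ vertices span at least $(1-\eta)dk/2$ edges from the case that any $k$ vertices span at most $\eta dk/2$ edges.

If $P\ne NP$, then (SSE) follows from the Small-Set Expansion Hypothesis of Raghavendra and Steurer [12]. Clearly (SSE) implies (DkS). By a result of Manurangsi, (DkS) also follows from a weak form of the Exponential Time Hypothesis; see [9, Section 5].

We start with a standard counting argument.

**Lemma 1.** *If any $k$ vertices of $\Gamma$ span at most $x$ edges and $M\in\mathbb N$, then every set of at most $Mk$ vertices spans at most $5M^2x$ edges.*

**Proof.** Split the set into $3M$ parts, possibly empty, of size at most $\lfloor k/2\rfloor$. Each spanned edge lies in the union of two parts, and there are $\binom{3M}{2}\le5M^2$ such unions. □

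The next lemma turns (DkS) into a statement about matchings. The use of an incidence graph with replicated vertices follows [6].

**Lemma 2.** *Assume (DkS) and let $\delta>0$. No polynomial algorithm, given a bipartite graph $J$ with sides $I,X$ and an integer $b$ with $1/\delta\le b\le |I|$, distinguishes the following cases.*

*(Y) Some set of $b$ vertices of $I$ has at most $\delta b$ neighbours.*

*(N) Whenever $Z\subseteq I$, $Y\subseteq X$ and $|Z|+|Y|\le b$, all but at most $\delta b$ vertices of $Z$ can be matched into $X\setminus Y$.*

**Proof.** Put $q=\lceil1/\delta\rceil$ and $\eta=\delta/(5q^2)$. Let $(\Gamma,k,m)$ be an input as in (DkS). We may assume that $\Gamma$ has at least $m$ edges. Let $I$ contain $qk$ copies of each edge of $\Gamma$, and let $X$ contain $m$ copies of each vertex. Join each copy of an edge to all copies of its endpoints, and put $b=qkm$.

If $k$ vertices span $m$ edges, the $b$ copies of these edges have at most $km\le\delta b$ neighbours. Thus (Y) holds.

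Suppose that any $k$ vertices span at most $\eta m$ edges, and let $Z,Y$ be as in (N). Let $Q$ be a minimum vertex cover of $J[Z\cup(X\setminus Y)]$, so that $|Q|\le|Z|$. Let $T$ consist of the vertices of $\Gamma$ all of whose copies lie in $Q\cup Y$. Then $|T|\le b/m=qk$. Every member of $Z\setminus Q$ is a copy of an edge spanned by $T$. By Lemma 1,

$$|Z\setminus Q|\le qk\cdot5q^2\eta m=\delta b.$$

Hence $|Q|\ge|Z|-\delta b$. By König's theorem, there is a matching with $|Q|$ edges, which proves (N). □

We now convert a walk into a hard instance. Its entries become vertex potentials. In case (N), removing a vertex destroys essentially only its own potential. In case (Y), one can also destroy the potential of its partner.

**Theorem 3.** *Assume (DkS). Let $p$ be an $\Omega$-walk with $p_0=0$ or $2p_0\in\Omega$. No polynomial algorithm approximates the decrease on $(\Omega,K)$-instances within a constant factor smaller than $\operatorname{val}(p)$. If $p_0=0$, this holds on bipartite graphs.*

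**Proof.** Put $W=\max\Omega$ and

$$\omega=p_{\ell-1}+p_\ell,\qquad \lambda=\max\{p_\ell,\tfrac1C\max_ip_i\},$$

so that $\operatorname{val}(p)=\omega/\lambda$. Fix a small $\delta>0$, take $(J,b)$ as in Lemma 2, and let $N=\max\{b,|X|\}$. Note that $p_0\le W\le\delta bW$.

*Construction.* The graph $G$ contains disjoint layers $L_0,\dots,L_\ell$. The last layer has $N$ vertices and contains $X$. Each other layer has $2N$ vertices. Consecutive layers are completely joined. If $p_0>0$, we also make $L_0$ a clique.

For each $i\in I$, add two adjacent vertices $a_i,a_i'$. Join $a_i$ to all of $L_{\ell-1}$, and join $a_i'$ to the neighbours of $i$ in $X$.

Define potentials by $y(v)=p_j$ for $v\in L_j$, by $y(a_i)=p_\ell$, and by $y(a_i')=p_{\ell-1}$. Give each edge $uv$ the weight $y(u)+y(v)$, which belongs to $\Omega$. The vertices $a_i$ have cost 1, all other vertices have cost $C$, and the budget is $b$. Then

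$$y(v)\le\lambda c(v)\quad\text{for all }v\in V. \tag{1}$$

If $p_0=0$, the graph is bipartite: put $a_i$ on the side of $L_\ell$ and $a_i'$ on the side of $L_{\ell-1}$. In either case, the weight of a matching equals the total potential of the vertices it covers.

*Claim.* If a set $U$ of at most $N$ vertices is deleted from the layers, the rest of the layers has a matching whose uncovered vertices have total potential at most $p_0$.

To prove this, put $u_j=|U\cap L_j|$ and define

$$n_\ell=N-u_\ell,\qquad n_j=2N-u_j-n_{j+1}\quad(0\le j<\ell).$$

By downward induction, $|n_j-N|\le u_j+\dots+u_\ell\le N$. Hence $n_j\ge0$ for all $j$. For $j=\ell,\dots,1$ in turn, we can therefore match the $n_j$ uncovered vertices of $L_j\setminus U$ into $L_{j-1}\setminus U$. Only vertices of $L_0$ remain. If $p_0=0$, they have no potential. Otherwise all but at most one can be matched inside the clique. This proves the claim.

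Taking $U=\emptyset$ and adding all edges $a_ia_i'$ gives

$$y(V)-p_0\le\nu(G)\le y(V). \tag{2}$$

*Case (Y).* Let $Z\subseteq I$ have $b$ elements and at most $\delta b$ neighbours. Remove $R=\{a_i\mid i\in Z\}$, at cost $b$. Every matching of $G-R$ misses at least $(1-\delta)b$ of the vertices $a_i'$ with $i\in Z$. By (2),

$$g(R)\ge bp_\ell+(1-\delta)bp_{\ell-1}-p_0\ge(\omega-2\delta W)b.$$

*Case (N).* Let $c(R)\le b$, so that $|R|\le b$. We build a matching of $G-R$ as follows.

1. Use every edge $a_ia_i'$ that avoids $R$.
2. Apply (N) to $Z=\{i\mid a_i\in R,\ a_i'\notin R\}$ and $Y=R\cap X$. This matches all but at most $\delta b$ of the corresponding vertices $a_i'$ into $X\setminus R$.
3. Match each $a_i\notin R$ with $a_i'\in R$ into $L_{\ell-1}\setminus R$. This is possible because $|L_{\ell-1}|\ge2b$.

The layer vertices used in steps 2 and 3 correspond to distinct members of $R$ outside the layers. So at most $|R|\le N$ layer vertices have been removed or used, and the claim applies to the rest. The resulting matching leaves potential at most $\delta bW+p_0$ uncovered in $G-R$. By (1) and (2),

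$$g(R)\le y(R)+\delta bW+p_0\le(\lambda+2\delta W)b.$$

The ratio between the bounds in the two cases tends to $\omega/\lambda$ as $\delta\to0$. Since $g(R)$ can be computed in polynomial time, an algorithm with a smaller factor would distinguish (Y) from (N) for some fixed $\delta$. □

**Corollary 4.** *Assume (DkS). The decrease cannot be approximated within a constant factor smaller than*

*(a) $\theta(\Omega,C)$ on bipartite $(\Omega,K)$-instances;*

*(b) $\max\{2,C\}$ on general $(\Omega,K)$-instances, for every $\Omega$;*

*(c) $1+C$ on bipartite $(\Omega,K)$-instances with $\Omega=\{\max K,\ \max K+\min K\}$;*

*(d) $1+C$ on general $(\Omega,K)$-instances with $\Omega=\{2h,2h+1\}$, where $h$ is any positive multiple of $\max K+\min K$.*

**Proof.** Part (a) follows from the definition of $\theta$. For (b), take any $\omega\in\Omega$ and the walks $(\omega/2,\omega/2)$ and $(0,\omega,0)$. Their values are 2 and $C$. For (c), take the walk $(0,\max K,\min K)$.

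For (d), we may assume $C>1$ by (b). Write $h=r(\max K+\min K)$ and put $j=r(\max K-\min K)$. The walk

$$h,\ h+1,\ h-1,\ h+2,\ h-2,\ \dots,\ h+j,\ h-j$$

has largest entry $h+j=C(h-j)$, so its value is $1+C$. □

For equal costs on general graphs, assumption (DkS) can be avoided.

**Proposition 5.** *An $\alpha$-approximation for the decrease with equal weights and equal costs yields a $(3-2/\alpha)$-approximation for minimum vertex cover.*

**Proof.** Scale the weights to 1, and let $\tau$ be the vertex cover number of $G$. Run the algorithm for each budget $0,\dots,|V|$. For budget $\tau$, the optimal decrease is $\nu(G)$. The output $R$ then satisfies $|R|\le\tau$ and

$$\nu(G-R)\le(1-1/\alpha)\nu(G)\le(1-1/\alpha)\tau.$$

Adding to $R$ the endpoints of a maximum matching of $G-R$ gives a vertex cover of size at most $(3-2/\alpha)\tau$. □

Approximating vertex cover within a constant factor below 2 is NP-hard under the Unique Games Conjecture [7], and a recent preprint [10] proves this NP-hardness without the conjecture. By Proposition 5, both statements carry over to the decrease.

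## 3. Approximation algorithms

For an edge $f=uv$, let $\hat c(f)=\min\{c(u),c(v)\}$. For a graph $H$ with at least one edge, let

$$\sigma(H)=\max_{f\in E(H)}\frac{w(f)}{\hat c(f)}.$$

The following lemma shows that the walks of Section 2 are the only obstruction in bipartite graphs. We use Egerváry's theorem (see [13]): for bipartite $H$, the number $\nu(H)$ is the minimum of $y(V(H))$ over the polyhedron

$$P(H)=\{y\ge0\mid y(u)+y(v)\ge w(uv)\text{ for all }uv\in E(H)\}.$$

**Lemma 6.** *Let $H$ be a bipartite graph with at least one edge, weights in $\Omega$ and costs in $[1,C]$. Some vertex $v$ satisfies*

$$\frac{\nu(H)-\nu(H-v)}{c(v)}\ge\frac{\sigma(H)}{\theta(\Omega,C)}.$$

**Proof.** Write $\theta=\theta(\Omega,C)$. A walk $(0,\omega,0)$ shows that $\theta\ge C$. Let $y$ be an optimal extreme point of $P(H)$. Restricting $y$ to $H-v$ gives $\nu(H)-\nu(H-v)\ge y(v)$. It therefore suffices to prove that $\lambda=\max_v y(v)/c(v)$ is at least $\sigma(H)/\theta$.

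Call an edge *tight* if its constraint holds with equality. Every component of the spanning subgraph of tight edges contains a vertex with $y(v)=0$. Otherwise, we could add a small number of either sign on one side of the component and subtract it on the other, contradicting extremality.

Choose an edge $f=aa'$ with $\sigma(H)=w(f)/c(a)$. If $y(a')\ge w(f)$, then

$$\lambda\ge w(f)/C\ge\sigma(H)/\theta.$$

Otherwise, take a path $v_0,\dots,v_j=a'$ of tight edges with $y(v_0)=0$, where $j=0$ is allowed. Then

$$p=\bigl(y(v_0),\dots,y(v_j),\ w(f)-y(a')\bigr)$$

is an $\Omega$-walk starting at 0. Its last entry is at most $y(a)\le\lambda c(a)$, and all its entries are at most $\lambda C$. Since $c(a)\ge1$, the denominator of $\operatorname{val}(p)$ is at most $\lambda c(a)$. Hence

$$\theta\ge\operatorname{val}(p)\ge\frac{w(f)}{\lambda c(a)}=\frac{\sigma(H)}{\lambda}.\qquad\square$$

Part (b) of the next theorem extends the factor 2 of [14] to unequal costs.

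**Theorem 7.** *Fix $K$ and $\varepsilon>0$. The decrease can be approximated in polynomial time within*

*(a) $\theta(\Omega,C)+\varepsilon$ on bipartite $(\Omega,K)$-instances, and within $\theta(\Omega,1)$ if $C=1$;*

*(b) $1+C+\varepsilon$ on general graphs with arbitrary weights and costs in $K$.*

**Proof.** Put $\alpha=\theta(\Omega,C)$ in (a) and $\alpha=1+C$ in (b). Start with $R_0=\emptyset$. As long as $H=G-R_j$ has an edge, put $R_{j+1}=R_j\cup S$, where $S$ is chosen as follows. In (a), it is a single vertex maximizing $(\nu(H)-\nu(H-v))/c(v)$. In (b), it consists of the endpoints of an edge $f$ attaining $\sigma(H)$. In both cases,

$$\nu(H)-\nu(H-S)\ge c(S)\,\sigma(H)/\alpha. \tag{3}$$

For (a), this is Lemma 6. For (b), it follows from $\nu(H)\ge w(f)+\nu(H-S)$ and $c(S)\le(1+C)\hat c(f)$.

Fix a maximum weight matching $M$ of $G$. Regard its edges as knapsack items with sizes $\hat c(f)$ and values $w(f)$. Let $\Phi(s)$ be the fractional knapsack optimum for capacity $s$. The function $\Phi$ is concave and non-decreasing, and $\Phi(0)=0$. The edges of $M$ meeting a set $R$ have total size at most $c(R)$. Thus

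$$g(R)\le\Phi(c(R))\quad\text{for every }R\subseteq V. \tag{4}$$

We show by induction that

$$g(R_j)\ge\Phi(c(R_j))/\alpha. \tag{5}$$

Let $z$ be the right derivative of $\Phi$ at $c(R_j)$. If $z>0$, the items with $w(f)/\hat c(f)\ge z$ have total size greater than $c(R_j)$. One of them therefore avoids $R_j$, and $\sigma(G-R_j)\ge z$. This inequality also holds if $z=0$. By (3), the next step increases the left side of (5) by at least $z\,c(S)/\alpha$. By concavity, it increases the right side by at most that amount.

Return the last set $R_j$ of cost at most $B$. If $G-R_j$ has no edge, this set is optimal. Otherwise $c(R_j)>B-2C$, and (5) and concavity give

$$g(R_j)\ge(1-2C/B)\,\Phi(B)/\alpha$$

for $B>2C$. By (4), the factor is at most $\alpha+\varepsilon$ once $B$ exceeds a constant $B_0$ depending on $C$ and $\varepsilon$. If $B\le B_0$, feasible sets have at most $B_0$ vertices and can be enumerated.

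Finally, in (a) with $C=1$ we may assume that $B$ is an integer. Then $c(R_j)=B$ unless $G-R_j$ has no edge, so no error occurs. □

With equal weights, the factor in (b) can be lowered. We use Gallai's lemma (see [13]): if each vertex of a connected graph $D$ is missed by some maximum cardinality matching, then $D-v$ has a perfect matching for every vertex $v$.

**Theorem 8.** *Fix $K$ and $\varepsilon>0$. On general graphs with equal weights and costs in $K$, the decrease can be approximated in polynomial time within $\max\{2,C\}+\varepsilon$.*

**Proof.** Scale the weights to 1. Repeatedly delete a vertex whose removal lowers the matching number, until there is none. Let $A$ be the set of deleted vertices. Gallai's lemma applies to every component $D$ of $G-A$, so

$$\nu(G)=|A|+\sum_D(|D|-1)/2.$$

Order the vertices of each component as $v_1,\dots,v_{2h+1}$ by non-decreasing cost. The *items* are the pairs $\{v_{2j-1},v_{2j}\}$ for $1\le j\le h$, together with the singletons of $A$. If $R$ is a union of $x$ items, then

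$$\nu(G-R)\le|A\setminus R|+\sum_D\lfloor|D\setminus R|/2\rfloor=\nu(G)-x.$$

The algorithm takes items in order of non-decreasing cost while the budget permits.

Let $R^*$ be optimal. Put $x_D=\max\{|R^*\cap D|-1,0\}$, and let $r$ be $|R^*\cap A|$ plus the number of components meeting $R^*$. We have $g(R^*)\le|R^*|=r+\sum_Dx_D$. The first deletion from a component does not lower its matching number, so also $g(R^*)\le|A|+\sum_Dx_D$. Hence

$$g(R^*)\le\min\{|A|,r\}+\sum_Dx_D. \tag{6}$$

We now select items fractionally. In each component $D$ meeting $R^*$, take the first $x_D/2$ pairs, where the last pair has coefficient $1/2$ if $x_D$ is odd. This costs at most

$$c(v_2)+\dots+c(v_{x_D+1})\le c(R^*\cap D)-1.$$

A budget of at least $r$ is left, which pays for $\min\{|A|,r\}/C$ singletons. By (6), the selection contains at least $g(R^*)/\max\{2,C\}$ items in total.

Every item costs at most $2C$, so the algorithm obtains at least a fraction $1-2C/B$ of the best fractional selection. Bounded budgets are handled by enumeration, as in Theorem 7. □

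Corollary 4 and Theorems 7 and 8 give all the thresholds stated for the decrease. In particular, under (DkS) and for $C>1$, the threshold on general graphs jumps from $\max\{2,C\}$ to $1+C$ when the weights may differ by an arbitrarily small relative amount.

## 4. The remaining weight

For the second objective, only the extreme weights and costs matter. The reduction uses regularity to make the exchange of large vertex sets too expensive, and expansion to make the exchange of small sets useless. Regularity and expansion are combined in a related way in Manurangsi's factor-2 lower bounds [8].

**Theorem 9.** *Assume (SSE). No polynomial algorithm approximates the remaining weight on bipartite $(\Omega,K)$-instances within a constant factor smaller than $\rho C$.*

**Proof.** Scale the weights so that the smallest is 1 and the largest is $\rho$. Fix an integer $q\ge5$ and put

$$\gamma=1/q,\qquad M=\lceil3\rho C/\gamma^2\rceil,\qquad\eta=\gamma/(5M^2).$$

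Let $(\Gamma,k)$ be an input as in (SSE), where $\Gamma$ is $d$-regular and has $m$ edges. Put $t=qd\min K$ and $s=2(q-1)\max K$. Then $\gamma t$ is an integer and

$$sd/2=(1-\gamma)Ct. \tag{7}$$

One side of $G$ contains $s$ copies of each edge of $\Gamma$, each of cost 1. The other side contains $t$ copies of each vertex, each of cost $C$. Of these $t$ copies, $\gamma t$ are *heavy* and the rest are *light*. Join each copy of an edge to all copies of its endpoints. Edges at heavy copies have weight $\rho$, and edges at light copies have weight 1. The budget is

$$B=sm-\Delta,\qquad\text{where }\Delta=(1-3\gamma)Ctk.$$

It is non-negative by (7).

Suppose that a set $S$ of $k$ vertices spans at least $(1-\eta)dk/2$ edges. Remove the copies of all edges not spanned by $S$, and the heavy copies of the vertices in $S$. By (7), this costs at most

$$sm-(1-\eta)(1-\gamma)Ctk+\gamma Ctk\le B.$$

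Every remaining edge meets a light copy of a vertex in $S$. The remaining weight is therefore at most $tk$.

Suppose instead that any $k$ vertices span at most $\eta dk/2$ edges, and let $c(R)\le B$. We show that

$$\nu(G-R)\ge(1-4\gamma)\rho Ctk. \tag{8}$$

We may assume $\nu(G-R)\le\rho Ctk$. By König's theorem, $G-R$ then has a vertex cover $Q$ with $|Q|\le\rho Ctk$. Let $Z$ be the set of edge copies outside $R$, and let $Y$ be the set of vertex copies in $R$. The budget constraint gives

$$|Z|\ge\Delta+C|Y|. \tag{9}$$

We first bound $|Y|$. Let $T$ consist of the vertices of $\Gamma$ all of whose copies lie in $Y\cup Q$. Then $t|T|\le|Y|+|Q|$. Every member of $Z\setminus Q$ is a copy of an edge spanned by $T$, and there are at most $d|T|/2$ such edges. By (7) and (9),

$$C|Y|\le|Z|\le|Q|+(1-\gamma)C(|Y|+|Q|).$$

It follows that $|Y|\le2|Q|/\gamma$.

Now let $Q'$ be a minimum vertex cover of the edges of $G-R$ that meet heavy copies. Then $|Q'|\le|Q|$. Let $T'$ consist of the vertices of $\Gamma$ all of whose heavy copies lie in $Y\cup Q'$. We have

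$$|T'|\le\frac{|Y|+|Q'|}{\gamma t}\le\frac{3|Q|}{\gamma^2t}\le Mk.$$

Every member of $Z\setminus Q'$ is a copy of an edge spanned by $T'$. Lemma 1 and (7) give

$$|Z\setminus Q'|\le s\cdot5M^2\eta\,dk/2\le\gamma Ctk.$$

By (9), $|Q'|\ge(1-4\gamma)Ctk$. König's theorem yields a matching of $G-R$ with that many edges, each of weight $\rho$. This proves (8).

The two cases differ by a factor of at least $(1-4\gamma)\rho C$, and $\gamma$ can be made arbitrarily small. □

**Theorem 10.** *For fixed $\Omega$, $K$ and $\varepsilon>0$, the remaining weight on bipartite $(\Omega,K)$-instances can be approximated in polynomial time within $\rho C+\varepsilon$.*

**Proof.** Scale the weights as before. Let $R^*$ be optimal, and let $k$ be the largest cardinality of a matching in $G-R^*$. Then $\nu(G-R^*)\ge k$, and $G-R^*$ has a vertex cover $U^*$ of size $k$. Minimum cost vertex covers in bipartite graphs can be found in polynomial time [13]. The algorithm returns the best feasible set among the following candidates.

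First, for each set $U$ of at most $\rho/\varepsilon$ vertices, take a minimum cost vertex cover of $G-U$. If $k\le\rho/\varepsilon$, the candidate for $U=U^*$ costs at most $c(R^*)$ and leaves weight at most $\rho k$.

Second, take a minimum cost vertex cover of $G$ and discard vertices from it until it fits the budget. The cover costs at most $c(R^*\cup U^*)\le B+Ck$, so at most $Ck+1$ vertices are discarded. These vertices cover all remaining edges, and the remaining weight is at most $\rho(Ck+1)$. If $k>\rho/\varepsilon$, this is at most $(\rho C+\varepsilon)k$. □

## 5. Conclusions

Under the stated assumptions, the thresholds of both objectives are determined on bipartite graphs for all finite sets of weights and costs. For unit costs, the factor 2 of [14] cannot be lowered on general graphs for any weight set. On bipartite graphs, it can be lowered exactly when no $\Omega$-walk starting at 0 ends with two copies of its largest entry.

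Two questions remain open. On general graphs with a prescribed set of unequal weights and unequal costs, Theorems 3 and 7 bound the threshold for the decrease, but the bounds need not agree. Moreover, our bipartite lower bounds rely on (DkS) or (SSE), and we have not derived them from $P\ne NP$ alone.
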